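\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Logarithmic Threshold for Sharing Neurons: The Width of Linearly Combined Shallow Sine Networks on Gaussian Images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Implicit Neural Representation (INR) usually stores one image per network. Sanjeet \textit{et al.} proposed to store $M$ images on fixed linear combinations of $N$ weight sets. This work determines how much that saves for sine networks with one hidden layer. The combinations are equally spaced on a segment, or on a B\'ezier curve when $N>2$. We take $N\geq2$ fixed, square grayscale images of prime side with $m\to\infty$ pixels, and $M=m^{o(1)}$. For independent stationary Gaussian images with a continuous positive spectrum, the least width reaching a fixed distortion $D$ has order $m(1+M/\log m)$. The method therefore saves a factor of order $\min\{M,\log m\}$ in parameters, even though the images are unrelated. When $M/\log m\to\infty$, the least width is asymptotic to $MmR(D)/((N-1)\log m)$, where $R$ is Shannon's rate-distortion function. The lower bounds allow arbitrary real weights. Among networks with integer frequencies and width $\lfloor\lambda m\rfloor$, $0<\lambda<1/2$, the combinations asymptotically match $M$ separately optimized networks of the same width if and only if $M=o(\log m)$. All upper bounds are attained by a polynomial-time training method that adds one neuron at a time. When $M/\log m\to\infty$, its guarantee extends to arbitrary images whose Fourier coefficients have bounded fourth moment, after random cyclic shifts.
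\end{abstract}

\begin{IEEEkeywords}
Implicit Neural Representation (INR), image compression, weight sharing, rate-distortion theory, network capacity.
\end{IEEEkeywords}

\section{Introduction}

An image can be stored as the weights of a network that maps pixel coordinates to intensities. Networks with sine activations are a standard choice for such an Implicit Neural Representation (INR) \cite{Sitzmann}, and COIN \cite{COIN} turned them into a codec by fitting one small network to each image. Later methods share a base network \cite{COINpp} or intermediate layers \cite{MINR} among images, in order to exploit features that the images have in common.

Sanjeet \textit{et al.} \cite{Source} found a more surprising kind of sharing. They train $N$ weight sets jointly and decode each of $M$ images from a fixed linear combination of them. With $N=2$, up to 128 images are placed at equally spaced points of one segment in weight space, and the images need not resemble one another. Their analysis bounds the optimality gap of gradient descent for $N=2$ and $M=3$ under smoothness and Polyak--\L{}ojasiewicz assumptions. It does not say how small the optimal loss is. This leaves open how many images a segment can hold, whether sharing can beat separate networks on unrelated images, and what is gained by increasing $N$.

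This work answers these questions for one hidden layer, asymptotically in the number $m$ of pixels. Let $n_M(D)$ be the least width at which $M$ independent stationary Gaussian images can be fitted with mean squared error $D$. For fixed $N$, prime side length and $M=m^{o(1)}$, we prove that $n_1(D)\asymp m$ and
\[
n_M(D)\asymp m\Big(1+\frac{M}{\log m}\Big).
\]
Thus about $\log m$ images fit in the width of one, up to a constant factor. We also obtain sharp results on both sides of this threshold. Above it, we find the leading constant: each neuron contributes $(N-1)\log m$ nats toward Shannon's rate-distortion function. Below it, and only below it, sharing costs asymptotically nothing among networks with integer frequencies. The upper bounds come from a polynomial-time training method, which is not gradient descent.

The closest earlier theory concerns sparse regression codes. Venkataramanan \textit{et al.} \cite{SPARC} reach the Gaussian rate-distortion function by successively selecting columns of a random Gaussian matrix. Their guarantee, like that of Gaussian codebooks \cite{Lapidoth}, extends to other sources of equal power. We borrow their idea of reducing a residual in many small steps. Their analysis uses fresh random columns at each step, whereas our dictionary is fixed by the architecture. To handle the resulting dependence, we adapt random greedy hypergraph packing \cite{Rodl,Spencer} and the equalizing coin flips used in graph coloring \cite{MolloyReed}.

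For the lower bounds we follow Zhang and Kileel \cite{ZhangKileel} in covering the outputs of a network by algebraic means. Their general bound contains the intrinsic dimension times the logarithm of the ambient dimension. Here that term is as large as the quantity sought, and we avoid it by working with a complex secant variety. Signal-specific error bounds for INRs, under structural assumptions on the error curve, are studied in \cite{Nguyen}.

Section~\ref{sec:method} presents the model and the training method. Section~\ref{sec:analysis} states and proves the theorems. Section~\ref{sec:bench} compares the resulting costs with those of separate networks and with Shannon's bound, and Section~\ref{sec:conclusion} lists open problems.

\section{Proposed Training Method}
\label{sec:method}

The method rests on one observation. As the weights move along a segment in equal steps, the frequency of each neuron moves along an arithmetic progression. A single neuron can therefore serve a different frequency in every image. There are about $m^2$ progressions, so we can look for those that are useful to all images at once.

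\subsection{Model}
Let $p$ be an odd prime and $m=p^2$. The images $Y_0,\dots,Y_{M-1}$ are real functions of $x\in\{0,\dots,p-1\}^2$. A network of width $n$ has $4n$ real weights $w=(c_j,\omega_j,\phi_j)_{j\leq n}$ and computes
\[
F(x;w)=\sum_{j=1}^n c_j\sin(\langle\omega_j,x\rangle+\phi_j).
\]
Normalizing the coordinates only reparametrizes this model, and an output bias is one more neuron. Given $\Theta=[\theta_1,\dots,\theta_N]$ and $t_i=i/(M-1)$, image $i$ is decoded from
\begin{equation}\label{eq:mix}
w_i=\sum_{k=1}^N\binom{N-1}{k-1}t_i^{k-1}(1-t_i)^{N-k}\theta_k .
\end{equation}
For $N=2$ this is the rule used in \cite{Source}. In general, \eqref{eq:mix} says exactly that every weight is a polynomial in $i$ of degree less than $N$. The loss is
\[
\mathcal L(\Theta)=\frac1{Mm}\sum_{i,x}\big(F(x;w_i)-Y_i(x)\big)^2 ,
\]
and $\|\cdot\|$ denotes the corresponding root mean square norm. We call $\Theta$ \emph{harmonic} if all frequencies $\omega_j$ of all $w_i$ lie in $(2\pi/p)\mathbb Z^2$. These are the networks with integer frequencies.

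Logarithms are natural. Put $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$ and $T=[-\frac12,\frac12]^2$. For $\xi\in\mathbb Z^2\cap pT$, let
\[
\widehat Y_i(\xi)=m^{-1/2}\sum_xY_i(x)\chi(-\langle\xi,x\rangle/p).
\]
We also use the orthonormal Hartley basis $\sqrt{2/m}\,\sin(2\pi\langle\xi,x\rangle/p+\pi/4)$, in which $Y_i$ has the real coefficients $\sqrt2\re(\chi(1/8)\widehat Y_i(\xi))$.

\subsection{Neurons as Curves}
Training is done separately on each \emph{band} $Q$, the set of $\xi$ for which $\xi/p$ lies in a fixed axis-parallel rectangle of positive area in $T$. A \emph{site} is a pair $v=(i,\xi)$ with $\xi\in Q$. Fix $0<\gamma\leq1/10$, assume
\begin{equation}\label{eq:range}
2\leq N\leq M\leq m^{\gamma^2/(7N)},
\end{equation}
and set $B=\lceil p^{1-\gamma}\rceil$ and $\Delta=B^{2(N-1)}$. A \emph{curve} is a polynomial
\[
a(i)=b_0+b_1i+\dots+b_{N-1}i^{N-1}
\]
with $b_0\in Q$ and $b_1,\dots,b_{N-1}\in\{1,\dots,B\}^2$ that satisfies two conditions. First, $a(i)\in Q$ for $0\leq i<M$. Second, the resultant of its two coordinates, as polynomials of formal degree $N-1$, is nonzero modulo $p$. We identify $a$ with its $M$ sites $(i,a(i))$ and write $\cC$ for the set of curves.

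A neuron with frequency $2\pi a(i)/p$ and with constant amplitude and phase is allowed by \eqref{eq:mix}. It can add any real value $g$ to the Hartley coefficients at the sites of $a$. Alternatively, if $Q\subset\{\xi_1>0\}$, it can add any complex value $g$ to the Fourier coefficients there, and $\bar g$ at the opposite frequencies.

\subsection{Selecting the Neurons}
A \emph{training rule} specifies a datum $Z_v$ at each site and a finite set of \emph{marks}. Each mark $s$ has a value $g_s$, a rate $\nu_s\geq0$, and a deterministic family $\cC_s(t)\subset\cC$, piecewise constant in the training time $t\in[0,1]$. The \emph{state} of $v$ consists of $Z_v$ and the number of times $v$ has accepted each mark. The rule also specifies scores $\rho_{v,s}>0$, which depend only on the state of $v$ and, piecewise continuously, on $t$. Put
\[
\mu_{v,s}=\Delta^{-1}\,|\{a\in\cC_s(t):v\in a\}|.
\]

Let $W_{a,s}=\prod_{v\in a}\rho_{v,s}$ if $a\in\cC_s(t)$ and $a$ has not yet been used, and let $W_{a,s}=0$ otherwise. Call a pair of distinct sites \emph{overloaded} for $s$ if the sum of $W_{a,s}$ over the curves through both exceeds $\Delta m^{-\gamma}$. Let $\widetilde W_{a,s}=0$ if $a$ contains such a pair, and $\widetilde W_{a,s}=W_{a,s}$ otherwise. Finally, put
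\[
\sigma_{v,s}=\Delta^{-1}\sum_{a\ni v}\widetilde W_{a,s}.
\]
Starting from the empty network, run the following jump process until time 1.
\begin{enumerate}
\item At rate $\nu_s\widetilde W_{a,s}/\Delta$, use the curve $a$, that is, add a neuron along $a$ with value $g_s$. Each $v\in a$ then independently accepts $s$ with probability $\min\{1,\mu_{v,s}\rho_{v,s}/\sigma_{v,s}\}$.
\item At rate $\nu_s(\mu_{v,s}\rho_{v,s}-\sigma_{v,s})_+$, the site $v$ accepts $s$ and no neuron is added.
\end{enumerate}
Acceptance is only bookkeeping. It is arranged so that $v$ accepts $s$ at rate exactly
\begin{equation}\label{eq:rate}
\nu_s\mu_{v,s}\rho_{v,s},
\end{equation}
whatever the states of the other sites. Let $G_v$ be the sum of the values accepted by $v$. Let $H_v$ be the sum of the values of the neurons through $v$, which is the coefficient that the network produces.

There are at most $m^N$ curves, and the rules below have explicit, polynomially bounded rates. Thinning a Poisson clock therefore simulates the process with an expected number of real operations that is polynomial in $m$ for fixed $N$.

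\section{Convergence and Capacity Analysis}
\label{sec:analysis}

We consider two image models. The first is a special case of the second.

\begin{assumption}[Stationary Gaussian Images]\label{as:gauss}
The coefficients $\widehat Y_i(\xi)$ are centered Gaussian, circular for $\xi\neq0$, and independent apart from conjugate symmetry. Their variances are $S(\xi/p)$, where $S$ is a fixed continuous, positive, even function on $T$.
\end{assumption}

\begin{assumption}[Shift-Invariant Images]\label{as:shift}
The images are independent, the law of each is invariant under cyclic shifts, and $(Mm)^{-1}\sum_{i,\xi}\E|\widehat Y_i(\xi)|^4\leq A$.
\end{assumption}

Any fixed images that obey this moment bound satisfy Assumption~\ref{as:shift} after independent uniform cyclic shifts. Under Assumption~\ref{as:gauss}, the rate-distortion function in nats per pixel is given by reverse water-filling \cite{CoverThomas}:
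\[
R(D)=\int_T\tfrac12\log_+(S/\vartheta),\qquad D=\int_T\min\{S,\vartheta\}.
\]
Let $D_M(n)=\E\inf_\Theta\mathcal L(\Theta)$, where the infimum is over all real weights of width $n$. Define $D^{\rm h}_M(n)$ in the same way for harmonic $\Theta$. Let $n_M(D)$ be the least $n$ with $D_M(n)\leq D$. The subscript $1$ refers to one image fitted by one network.

\begin{theorem}[Width of Linearly Combined Networks]\label{th:main}
Suppose Assumption~\ref{as:gauss} holds. Fix $N\geq2$ and $0<D<\int_TS$, and let $p\to\infty$ through primes with $N\leq M=m^{o(1)}$.

\textbf{(a) Order of the Width:} With constants depending only on $S$, $D$ and $N$,
\[
n_1(D)\asymp m,\qquad n_M(D)\asymp m\Big(1+\frac M{\log m}\Big).
\]

\textbf{(b) Exact Width Above the Threshold:} If $M/\log m\to\infty$, then
\[
n_M(D)=(1+o(1))\frac{Mm\,R(D)}{(N-1)\log m}.
\]

\textbf{(c) Sharing Without Loss:} Fix $0<\lambda<1/2$ and let $n=\lfloor\lambda m\rfloor$. Then $D^{\rm h}_M(n)-D^{\rm h}_1(n)\to0$ if and only if $M/\log m\to0$.

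All upper bounds are attained by the method of Section~\ref{sec:method}.
\end{theorem}

\begin{theorem}[Training Guarantee for General Images]\label{th:train}
Fix $N\geq2$, $A$, $\varepsilon>0$, a finite partition of $T$ into axis-parallel rectangles $T_j$ of positive area $|T_j|$, and rates $r_j\geq0$. There is a constant $C$ with the following property. If Assumption~\ref{as:shift} holds and $C\log m\leq M\leq m^{1/C}$, the method of Section~\ref{sec:method} yields, in expected polynomial time, a harmonic $\Theta$ with
\begin{align*}
n&\leq\Big(\sum_j|T_j|r_j+\varepsilon\Big)\frac{Mm}{(N-1)\log m},\\
\E\,\mathcal L(\Theta)&\leq\sum_jP_je^{-2r_j}+\varepsilon .
\end{align*}
Here $P_j=(Mm)^{-1}\sum_i\sum_{\xi/p\in T_j}\E|\widehat Y_i(\xi)|^2$ is the power in band $j$.
\end{theorem}

We first show that the network follows the bookkeeping, and deduce Theorem~\ref{th:train}. We then bound the number of distinguishable outputs and prove Theorem~\ref{th:main}.

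\subsection{Convergence of the Training Process}

Say that two curves $a,a'$ \emph{interact at} $j$ if $\det(a(j),a'(j))\equiv0\pmod p$.

\begin{lemma}[Geometry of the Curves]\label{lem:geo}
Under \eqref{eq:range}, the following hold as $p\to\infty$.
\begin{enumerate}
\item Each site lies on at most $\Delta$ curves, and $|\cC|=(1-o(1))|Q|\Delta$.
\item Two distinct sites lie on at most $\Delta/B^2$ common curves. Two distinct curves share at most $N-1$ sites.
\item Distinct curves with a common site interact at no more than $2N-2$ indices.
\item Given $a$ and $i$, at most $M\Delta/B$ curves through $(i,a(i))$ interact with $a$ at some $j\neq i$.
\end{enumerate}
\end{lemma}

\begin{proof}
One site and $b_1,\dots,b_{N-1}$ determine a curve. So do two sites and $b_2,\dots,b_{N-1}$, and so do $N$ sites. Now choose the coefficients uniformly from their ranges. The polynomial moves by at most $NBM^N=o(p)$ in each coordinate, so it leaves $Q$ with probability $o(1)$. The resultant is a nonzero polynomial of degree $2N-2$ over $\mathbb F_p$, so it vanishes with probability at most $2N/B$ by the Schwartz--Zippel lemma. This proves 1) and 2).

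For 3), $\det(a,a')$ has degree at most $2N-2$. Suppose it vanishes identically over $\mathbb F_p$. The coordinates of $a$ are coprime and one of them has degree $N-1$, so $a'$ is a constant multiple of $a$. Coprimality also gives $a(i)\not\equiv0$ for all $i$. The common site then forces $a'\equiv a$, and hence $a'=a$.

For 4), write $a'(j)=a(i)+\sum_{k\geq1}b'_k(j^k-i^k)$. Since $a(j)\not\equiv0$ and $j\not\equiv i$, interaction at $j$ is a nontrivial affine condition on $b'_1$. It holds for at most a fraction $1/B$ of the choices. Sum over $j$.
\end{proof}

In the \emph{ideal process}, the data $Z_v$ have their true joint law, and given the data the sites evolve independently at the rates \eqref{eq:rate}. We write $\E^0$ for its expectation.

\begin{lemma}[The Network Follows the Ideal Process]\label{lem:track}
Assume \eqref{eq:range} and fix $K\geq2$. Consider a rule with at most $K$ marks, $|g_s|\leq K$, $\nu_s\leq KM$ and $K^{-1}\leq\rho_{v,s}\leq K$. Suppose that:
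\begin{enumerate}
\item[(i)] The data of different images are independent, and $Z_{(i,\xi)}$ and $Z_{(i,\xi')}$ are independent whenever $\det(\xi,\xi')\not\equiv0\pmod p$.
\item[(ii)] $\E^0\rho_{v,s}=1$ for all $v,s,t$.
\item[(iii)] $\prod_{v\in a}\E^0\rho_{v,s}^{1+\gamma}\leq(\Delta m^{-2\gamma})^\gamma$ for all $s,t$ and $a\in\cC_s(t)$.
\end{enumerate}
Then each site has its ideal law, and $\max_v\E|H_v-G_v|^2=o(1)$ at time 1. With probability $1-o(1)$, the number of neurons is
\begin{equation}\label{eq:count}
\sum_s\nu_s\int_0^1\frac{|\cC_s(t)|}{\Delta}\,dt+o(m).
\end{equation}
The error terms are uniform over such rules.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:rate}. Implied constants below depend only on $K$, $N$ and $\gamma$.

\textbf{Comparison on Two Curves:} Let $a,a'$ be curves, possibly equal, and let $\mathcal U=a\cup a'$. Let $I(t)$ indicate that neither has been used by time $t$. For $v\in\mathcal U$, let $f_v\in[K^{-2},K^2]$ be a function of the state of $v$ at time $t$. We claim that
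\begin{equation}\label{eq:compare}
e^{-\eta}\leq\frac{\E\big[I(t)\prod_{v\in\mathcal U}f_v\big]}{\E^0\prod_{v\in\mathcal U}f_v}\leq e^\eta,
\end{equation}
where $\eta=O(M^4m^{-\gamma})=o(1)$.

For $\tau\leq t$, let $h_v(\tau)$ be the ideal conditional expectation of $f_v$ given the state of $v$ at time $\tau$, evaluated at its actual state. Put $\Phi(\tau)=I(\tau)\prod_{v\in\mathcal U}h_v(\tau)$. The ratio in \eqref{eq:compare} is $\E\Phi(t)/\E\Phi(0)$.

Suppose $I(\tau)=1$. A possible jump multiplies each $h_v$ by a factor $q_v\leq K^4$, equal to 1 if $v$ does not move, and it multiplies $\Phi$ by a factor $q$. By \eqref{eq:rate} and the backward equation, $\partial_\tau\log h_v$ is minus the sum over jumps of their rates times $q_v-1$. Hence the drift of $\Phi$ is
\[
\Phi\sum_{\rm jumps}\text{rate}\cdot\Big[q-1-\sum_{v\in\mathcal U}(q_v-1)\Big].
\]
The bracket vanishes unless the jump uses a curve with at least two sites in $\mathcal U$. By the overload rule, curves through a given pair of sites are used with mark $s$ at total rate at most $\nu_sm^{-\gamma}$. The relevant jumps thus have total rate $O(M^3m^{-\gamma})$. If the curve is $a$ or $a'$, then $q=0$. Otherwise it meets $\mathcal U$ in at most $2N-2$ sites, so $q\leq K^{8N}$. In both cases the bracket is $O(M)$. Therefore $|\frac{d}{d\tau}\E\Phi|\leq\eta\,\E\Phi$, which gives \eqref{eq:compare}.

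\textbf{Overloads Are Rare:} Fix $s$ and $t$, drop them from the notation, and consider only curves in $\cC_s(t)$. Ideal expectations factor over images. In the ideal expectation of $\prod_{v\in a}\rho_v\prod_{v\in a'}\rho_v$, an image contributes 1 if the curves do not interact there, and at most $K$ otherwise. For distinct curves with a common site, \eqref{eq:compare} and Lemma~\ref{lem:geo} give
\begin{equation}\label{eq:two}
\E W_aW_{a'}\leq e^\eta K^{2N}.
\end{equation}
If $a$ contains an overloaded pair, then either $W_a>\Delta m^{-\gamma}/2$, or the other curves through that pair have total weight above $\Delta m^{-\gamma}/2$. Use \eqref{eq:compare} and (iii) in the first case, and \eqref{eq:two} in the second. We obtain
\begin{align}
\E[W_a-\widetilde W_a]&\leq\frac{\E W_a^{1+\gamma}}{(\Delta m^{-\gamma}/2)^\gamma}+M^2\,\frac{(\Delta/B^2)e^\eta K^{2N}}{\Delta m^{-\gamma}/2}\nonumber\\
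&=O(M^2m^{-\gamma^2}).\label{eq:trunc}
\end{align}

\textbf{Concentration at a Site:} Expand $\sigma_v^2$ as a sum over pairs of curves through $v=(i,\xi)$. The diagonal contributes $O(m^{-\gamma})$ in expectation, because $\widetilde W_a\leq\Delta m^{-\gamma}$ and $\E W_a\leq e^\eta$. Distinct curves that interact at some $j\neq i$ contribute $O(M/B)$, by Lemma~\ref{lem:geo} and \eqref{eq:two}. Every other pair has $\E W_aW_{a'}\leq e^\eta\E\rho_v^2$. Thus
\[
\E\sigma_v^2\leq e^\eta\mu_v^2\,\E\rho_v^2+O(m^{-\gamma}+M/B).
\]
From \eqref{eq:compare} and \eqref{eq:trunc} we also have
\[
\E\sigma_v\rho_v\geq e^{-\eta}\mu_v\,\E\rho_v^2-O(M^2m^{-\gamma^2}).
\]
Together these give
\begin{equation}\label{eq:conc}
\E(\sigma_{v,s}-\mu_{v,s}\rho_{v,s})^2=O(M^4m^{-\gamma^2}).
\end{equation}

\textbf{Output and Width:} Put $d_s=\sigma_{v,s}-\mu_{v,s}\rho_{v,s}$. The difference $H_v-G_v$ jumps by $g_s$ at rate $\nu_s(d_s)_+$ and by $-g_s$ at rate $\nu_s(-d_s)_+$. It equals $\int\sum_s\nu_sg_sd_s\,dt$ plus a martingale with second moment $\int\sum_s\nu_s|g_s|^2\E|d_s|\,dt$. Both terms tend to zero in $L^2$, by \eqref{eq:conc} and $M^3m^{-\gamma^2/2}\to0$.

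Each curve has one site in image 0, so neurons are added at rate $\sum_s\nu_s\sum_\xi\sigma_{(0,\xi),s}$. Replacing $\sigma$ by $\mu\rho$ changes this by $o(m)$ in $L^1$. Two sites of one image never move together, so by \eqref{eq:rate} they have their ideal joint law. By (i), all but $O(mp)$ such pairs are independent. Hence $\sum_\xi(\mu\rho)_{(0,\xi),s}$ has mean $|\cC_s(t)|/\Delta$ and standard deviation $O(m^{3/4})=o(m/M)$. Finally, the number of neurons differs from its integrated rate by a martingale of variance $O(Mm)$. This proves \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:train}]
We choose a large $A_1$, then small $\gamma$ and $\delta$, and finally $C$. Taking $C$ large ensures \eqref{eq:range} and forces $m$ to be large.

\textbf{The Data:} By shift invariance, we may generate each $Y_i$ by drawing an image and then applying an independent uniform cyclic shift. Condition on the unshifted images. Then $|\widehat Y_i(\xi)|$ is fixed, and the shift multiplies $\widehat Y_i(\xi)$ by $\chi(\langle\xi,z_i\rangle/p)$ with $z_i$ uniform in $\mathbb F_p^2$. With independent fair bits $\zeta_v$, put
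\[
Z_v=\sqrt2\re\big(\chi(\tfrac18+\tfrac{\zeta_v}{2p})\widehat Y_i(\xi)\big),
\]
except that $Z_v=0$ if $\xi=0$ or $|\widehat Y_i(\xi)|>A_1$. Condition (i) holds. At the retained sites the total rotation is uniform over $2p$ equally spaced angles, so $Z_v$ is symmetric and $\E Z_v^2=|\widehat Y_i(\xi)|^2$. Without conditioning, the mean square distance from $Z$ to the Hartley coefficients is at most $2A/A_1^2+o(1)$.

\textbf{The Rule:} Consider a band $Q$ with rate $r$. Put
\[
\ell=(1-5\gamma)(N-1)\log m,\qquad\beta^2=2\ell/M .
\]
Note that $\beta$ is small when $C$ is large. Let $X_v=Z_v-G_v$, and let $[y]$ denote $y$ clipped to $[-\gamma,\gamma]$. The marks are $s=(\pm,u)$, where the \emph{level} $u$ is a positive multiple of $\delta$. Set
\[
g_s=\pm\beta\sqrt u,\quad\nu_s=r/\beta^2,\quad\rho_{v,s}=1\pm[\beta X_v/\sqrt u].
\]
Each curve $a$ has a level $u_a(t)$, and $\cC_{(\pm,u)}(t)$ consists of the curves of level $u$. Write $\mu_{v,u}$ for $\mu_{v,(\pm,u)}$ and $\mu_v=\sum_u\mu_{v,u}\leq1$.

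The levels are defined together with the solution of
\begin{equation}\label{eq:ode}
U_v'=2r\sum_u\mu_{v,u}(u-2U_v+\delta),\quad U_v(0)=\E Z_v^2 .
\end{equation}
Let $U_a$ be the average of $U_v$ over $a$. At each point of a uniform time grid, set $u_a$ to the multiple of $\delta$ in $[U_a+\delta,U_a+2\delta)$, and keep it until the next grid point. Gronwall's inequality gives $0\leq U_v\leq(A_1^2+3\delta)e^{2r}$ for every grid. Thus the number of levels and the derivatives $U_v'$ are bounded by constants. A fine enough grid of constant size ensures
\begin{equation}\label{eq:level}
U_a\leq u_a\leq U_a+3\delta\quad\text{at all times}.
\end{equation}
The rule depends on the images only through $Z_v$ and $|\widehat Y_i(\xi)|$.

\textbf{Decay of the Residual:} The law of $X_v$ remains symmetric, which gives (ii). Write $y=\beta x/\sqrt u$. Per unit of $\mu_{v,u}$, the two marks of level $u$ give $x^4$ a drift of at most $2r(6ux^2+\beta^2u^2)$, since $x[y]\geq0$. So $\E X_v^4$ is bounded uniformly in $\beta\leq1$. Since $y[y]\geq y^2-y^4/\gamma^2$, the drift of $x^2$ is
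\[
2r\Big(u-\frac{2u}{\beta^2}\,y[y]\Big)\leq2r\Big(u-2x^2+\frac{2\beta^2x^4}{\delta\gamma^2}\Big).
\]
For small $\beta$, comparison with \eqref{eq:ode} yields $\E X_v^2\leq U_v$.

Let $\overline U=\avg_vU_v$, the average over the sites of the band. Counting incidences between sites and curves and using \eqref{eq:level}, we get
\[
\avg_v\sum_u\mu_{v,u}u=\frac1{|Q|\Delta}\sum_au_a\leq\avg_v\mu_v(U_v+3\delta).
\]
By Lemma~\ref{lem:geo}, $\avg_v\mu_v\to1$. Hence $\overline U'\leq2r(-\overline U+5\delta)$ for large $m$, and
\begin{equation}\label{eq:decay}
\avg_v\E X_v(1)^2\leq e^{-2r}\avg_v\E Z_v^2+5\delta .
\end{equation}

\textbf{The Moment Condition:} For $|y|\leq\gamma$, Taylor's theorem gives
\[
(1+y)^{1+\gamma}\leq1+(1+\gamma)y+\frac{\gamma(1+\gamma)}{2(1-\gamma)}y^2 .
\]
On a curve of level $u$, \eqref{eq:level} gives $\sum_{v\in a}\beta^2\E X_v^2/u\leq2\ell$. By symmetry, the product in (iii) is therefore at most
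\[
\exp\Big(\gamma\ell\,\frac{1+\gamma}{1-\gamma}\Big)\leq m^{\gamma(1-3\gamma)(N-1)}\leq(\Delta m^{-2\gamma})^\gamma .
\]

\textbf{Conclusion:} Lemma~\ref{lem:track} applies, uniformly in the conditioning. With probability $1-o(1)$ the band uses at most $2r|Q|/\beta^2+o(m)=rM|Q|/\ell+o(m)$ neurons. Take the union of the neurons over the bands. For small $\gamma$, the stated width is exceeded with probability $o(1)$. In that event return the zero network, which adds $o(1)$ to the expected loss because $\E\|Y\|^4\leq A$. The loss bound follows from Parseval's identity, \eqref{eq:decay} and the triangle inequality, applied to the Hartley coefficients, $Z$, $G$ and $H$.
\end{proof}

\subsection{Counting the Outputs of Arbitrary Real Weights}

We use two classical facts about complex affine varieties. First, degree is multiplicative under products, and it does not increase under intersection with an affine subspace or under taking the closure of a linear image \cite{Heintz}. Second, let $V$ be irreducible of dimension $k\geq1$ and let $z\in V$. The $2k$-dimensional volume of the part of $V$ within distance $t$ of $z$ lies between $v_kt^{2k}$ and $(\deg V)v_kt^{2k}$, where $v_k$ is the volume of the unit ball of $\mathbb C^k$ \cite{Chirka}.

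\begin{lemma}[Covering Number of the Outputs]\label{lem:cover}
Let $M\geq N\geq2$, or let $M=N=1$ for a single network. Let $1\leq n\leq m^N$. The outputs $(F(\cdot;w_i))_i$ of norm at most $r$ have an $\varepsilon$-net whose size has logarithm at most
\begin{equation}\label{eq:cover}
n\log\frac{C_Nm^NM^{3N^2}}n+8Nn\log\Big(1+\frac{4r}\varepsilon\Big),
\end{equation}
where $C_N$ depends only on $N$.
\end{lemma}

\begin{proof}
\textbf{One Neuron:} The argument of its sine is a real linear combination of the $3N$ integers $i^kx_1$, $i^kx_2$ and $i^k$, for $0\leq k<N$. Collect these integers in a vector $u(i,x)$. It lies in the box $|u_h|\leq d_h$, where $d_h=pM^N$ for $2N$ coordinates and $d_h=M^N$ for the other $N$. For suitable $c\in\mathbb C^N$ and $z\in(\mathbb C\setminus\{0\})^{3N}$, the neuron computes
\[
\sum_{k<N}c_ki^k\,\frac{z^{u(i,x)}-z^{-u(i,x)}}{2\sqrt{-1}} .
\]
This is a fixed linear function of the tensor $c\otimes(z^u)_u$, where $u$ runs over the box. The closure $X$ of these tensors is the cone over the Segre--Veronese embedding of $\mathbb P^{N-1}\times(\mathbb P^1)^{3N}$ with multidegree $(1,2d_1,\dots,2d_{3N})$. It has dimension $4N$ and degree
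\[
\deg X=\frac{(4N-1)!}{(N-1)!}\prod_h2d_h=O(m^NM^{3N^2}).
\]

\textbf{Sums of $n$ Neurons:} Let $X_n$ be the closure of the image of the sum map on $X^n$. Choose $d_h$ distinct nonzero nodes in each coordinate $h$. By Hermite interpolation, the $2d_h$ vectors $(z_h^{u_h})_{u_h}$ and $(u_hz_h^{u_h})_{u_h}$ at these nodes are linearly independent. Hence so are all their tensor products. The grid of nodes has at least $m^N\geq n$ points. At $n$ distinct grid points, with nonzero vectors $c$, the parametrized sum therefore has injective differential. It follows that $\dim X_n=4Nn$.

A generic point of $X_n$ thus has a finite nonempty fiber. Tuples with a repeated entry form a set of smaller dimension, so this fiber avoids them. It is invariant under permutations, so it has at least $n!$ points. A generic affine subspace of codimension $4Nn$ meets $X_n$ in $\deg X_n$ generic points. Their preimage is a finite affine section of $X^n$, and so
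\[
\deg X_n\leq(\deg X)^n/n! .
\]

\textbf{Packing:} All outputs lie in the closure $V$ of a linear image of $X_n$. This variety is irreducible, of dimension $k\leq4Nn$ and degree at most $\deg X_n$. Take a set of outputs of norm at most $r$ with pairwise distances above $\varepsilon$. The balls of radius $\varepsilon/2$ around them are disjoint, and they lie within distance $2r+\varepsilon/2$ of any one of them. By the volume bounds, there are at most $(\deg V)(1+4r/\varepsilon)^{2k}$ such outputs. A maximal such set is an $\varepsilon$-net, and $n!\geq(n/e)^n$ gives \eqref{eq:cover}.
\end{proof}

\subsection{The Width Law}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textbf{Upper Bounds in (a) and (b):} Assumption~\ref{as:shift} holds with $A=3\max S^2$. Let $\vartheta$ be the water level of a distortion slightly below $D$. Apply Theorem~\ref{th:train} with a fine partition and with $r_j$ close to $\frac12\log_+(S/\vartheta)$ on $T_j$. Since $R$ is continuous, for every $\varepsilon>0$ there is a $C$ such that
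\[
n_M(D)\leq\frac{(R(D)+\varepsilon)Mm}{(N-1)\log m}
\]
when $M\geq C\log m$ and $m$ is large.

If $M<C\log m$, choose a multiple $M'$ of $M$ between $C\log m$ and $2C\log m$. Split $M'$ positions into consecutive groups of $M$. Put the given images in a uniformly random group, fill the other groups with independent samples, and train. The expected loss of the chosen group equals the expected overall loss. Translating $i$ preserves polynomial degree, so that group is decoded as in \eqref{eq:mix}. Hence $n_M(D)=O(m)$.

\textbf{Lower Bounds in (a) and (b):} Put $r^2=8\max S$. With probability $1-o(1)$ we have $\|Y\|\leq r/2$, and then every output that fits at least as well as zero has norm at most $r$. Suppose $D_M(n)\leq D$. The net of Lemma~\ref{lem:cover}, with zero added, is a fixed codebook of expected distortion at most $(\sqrt D+\varepsilon)^2+o(1)$. The covariance of $Y$ has eigenvalues $S(\xi/p)$, each repeated over the $M$ images. Shannon's converse for Gaussian vectors \cite[Ch.~10]{CoverThomas} shows that \eqref{eq:cover} is at least
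\begin{equation}\label{eq:shannon}
Mm\big(R((\sqrt D+\varepsilon)^2)-o(1)\big).
\end{equation}

First take $M=N=1$ and $n=n_1(D)$, which is at most $m$ by the Hartley expansion. For a small fixed $\varepsilon$ we get $(n/m)\log(C'm/n)\geq c'$ with positive constants $C'$ and $c'$. Hence $n_1(D)\asymp m$.

Next take $n=n_M(D)$. Each $w_i$ is a network of width $n$, so $n\geq n_1(D)$. The upper bound gives $n\leq m^N$. As $\log M=o(\log m)$, the quantity \eqref{eq:cover} is at most $(1+o(1))n(N-1)\log m$. Compare it with \eqref{eq:shannon} and let $\varepsilon\to0$. This completes (a) and (b).

\textbf{Sufficiency in (c):} A single harmonic network of width $n$ produces exactly the real images whose Fourier support lies in $n$ pairs $\{\pm\xi\}$. The best one keeps the pairs of largest energy. Choose $\tau>0$ with $\int_Te^{-\tau/S}=2\lambda$, and let $\mathsf Z_y$ be circular Gaussian with variance $S(y)$. By the law of large numbers,
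\[
D_1^{\rm h}(n)\to D_*:=\int_T\E\big[|\mathsf Z_y|^2\mathbf 1\{|\mathsf Z_y|^2\leq\tau\}\big]dy .
\]
Since $D_M^{\rm h}\geq D_1^{\rm h}$, it suffices to approach $D_*$ when $M=o(\log m)$.

Fix $\varepsilon>0$. Partition the half $\{y_1>0\}$ of $T$ into small rectangles $T_j$, and choose $y_j\in T_j$. On band $j$ let
\[
Z_v=\widehat Y_i(\xi)\sqrt{S(y_j)/S(\xi/p)} .
\]
For a fine partition, this rescaling and the omission of the line $\xi_1=0$ change the images by at most $\varepsilon$ in mean square. Threshold slightly above $\tau$ and quantize finely. This gives maps $q_j:\mathbb C\to\mathbb C$ with finite range, vanishing near zero, such that
\begin{gather*}
\sum_j|T_j|\Pr\{q_j(\mathsf Z_{y_j})\neq0\}<\lambda,\\
2\sum_j|T_j|\,\E|\mathsf Z_{y_j}-q_j(\mathsf Z_{y_j})|^2\leq D_*+\varepsilon .
\end{gather*}

On band $j$, take one mark for each nonzero value $g_s$ that $q_j(Z_v)$ assumes with probability $\pi_s>0$. Note that $\pi_s<1$. Set $\gamma=1/10$, $\nu_s=\pi_s$ and $\cC_s=\cC$, and write $\mu_v$ for $\mu_{v,s}$. For a small $\delta>0$, let $\psi=\psi_{v,s}$ solve
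\[
\psi'=-\mu_v(1-\delta+\delta\pi_s\psi),\qquad\psi(0)=1 .
\]
Then $\psi\geq\delta(1-\pi_s)$ on $[0,1]$, and $\psi(1)\leq1-\mu_v+\delta$. Say that $v$ \emph{awaits} $s$ if $q_j(Z_v)=g_s$ and $v$ has not yet accepted $s$. Put
\[
\rho_{v,s}=\delta+\frac{1-\delta}{\pi_s\psi(t)}\,\mathbf 1\{v\text{ awaits }s\}.
\]
By \eqref{eq:rate}, a site that awaits $s$ accepts it at rate $-\psi'/\psi$. So $v$ awaits $s$ with probability $\pi_s\psi(t)$, and (ii) holds. Condition (i) is immediate. The scores lie in $[K^{-1},K]$ for a constant $K$, so the product in (iii) is at most $K^{\gamma M}=m^{o(1)}$. Thus Lemma~\ref{lem:track} applies.

Acceptances that were not awaited occur at total rate at most $\delta$. Their number has second moment at most $2\delta$, and therefore
\[
\E|G_v-q_j(Z_v)|^2\leq2(1-\mu_v+3\delta)\max_s|g_s|^2 .
\]
Recall that $\avg_v\mu_v\to1$. By \eqref{eq:count}, at most $n$ neurons are used in total with probability $1-o(1)$; otherwise we return zero. Letting $m\to\infty$, then $\delta\to0$, then $\varepsilon\to0$ gives $D_M^{\rm h}(n)\to D_*$.

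\textbf{Necessity in (c):} Suppose that along a subsequence $M\geq c\log m$, with $c>0$, and $D_M^{\rm h}(n)\to D_*$. Choose harmonic outputs $f=f(Y)$ whose expected loss tends to $D_*$. Let $J$ be the set of pairs $(i,\xi)$ at which $\widehat f\neq0$. Averaging over all $Mm$ pairs,
\[
\|Y-f\|^2=\avg\mathbf 1_{J^c}|\widehat Y|^2+\avg\mathbf 1_J|\widehat Y-\widehat f|^2 .
\]
The first term has expectation at least $D_1^{\rm h}(n)$. Hence the expectation of the second tends to zero, and $\E\avg\mathbf 1_J|\widehat Y|^2\to\int_TS-D_*>0$. By the Cauchy--Schwarz inequality, $\E\avg\mathbf 1_J\geq5\kappa$ for a constant $\kappa>0$.

Fix $\delta>0$ with $\delta^2<\kappa$, and take the $\delta^2$-net of Lemma~\ref{lem:cover} with $r$ as above. We may assume $\|f\|\leq r$ with probability $1-o(1)$. The nearest net point $f'$ then has $|\widehat f-\widehat{f'}|>\delta$ on at most a fraction $\delta^2$ of the pairs. So for large $m$, the fraction of pairs with $|\widehat Y-\widehat{f'}|\leq2\delta$ has expectation at least $4\kappa$. It is at least $3\kappa$ with probability at least $\kappa$. In that event at least $\kappa Mm$ such pairs remain after we discard $\xi=0$ and one member of each $\{\pm\xi\}$.

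The remaining coefficients of $Y$ are independent, and each falls in a given disc of radius $2\delta$ with probability at most $4\delta^2/\min S$. For large $m$, the logarithm of the size of the net is at most $Nm\log m\leq NMm/c$. A union bound over net points and sets of pairs gives
\[
\kappa\leq\Big(2e^{N/c}\,(4\delta^2/\min S)^\kappa\Big)^{Mm}.
\]
For small $\delta$ the right side tends to zero, a contradiction.
\end{proof}

\begin{remark}[Interpretation of the Threshold]
A neuron chooses among about $m^N$ curves. The order of the neurons is immaterial, which removes a factor of about $m$ per neuron and leaves $(N-1)\log m$ nats. Placing a neuron where one image wants it, to fixed accuracy, costs a constant number of nats. When $M=o(\log m)$, the neuron can satisfy all images. When $M\gg\log m$, it can only correlate weakly with each residual, and Theorem~\ref{th:main}(b) shows that these correlations use all the available information.
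\end{remark}

\begin{remark}[Scope of the Training Guarantee]
With a single band, Theorem~\ref{th:train} says that the achievable loss decays exponentially with the width, at the Gaussian slope of about 6 dB per bit per pixel. It needs no assumption on the loss landscape and no similarity among the images. Its moment condition does exclude images whose energy concentrates on a vanishing fraction of the frequencies. In particular, the mean intensity should be removed first.
\end{remark}

\section{Benchmarking}
\label{sec:bench}

The comparisons in this section are analytical and use the setting of Theorem~\ref{th:main}. Table~\ref{tab:cost} collects the parameter counts.

\begin{table}[h]
\renewcommand{\arraystretch}{1.5}
\centering
\caption{Least number of parameters for $M$ Gaussian images at distortion $D$, with one hidden layer.}
\label{tab:cost}
\begin{tabular}{|l|c|}
\hline
\textbf{Method} & \textbf{Parameters}\\
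\hline
Separate networks of equal width & $\asymp Mm$\\
\hline
Combination, $M=O(\log m)$ & $\asymp m$\\
\hline
Combination, $M\gg\log m$ & $\sim\frac{4N}{N-1}\cdot\frac{MmR(D)}{\log m}$\\
\hline
\end{tabular}
\end{table}

\subsection{Comparison with One-to-One Usage}
The linear combination saves a factor of order $\min\{M,\log m\}$ in parameters. This holds even when the separate networks are optimized over all real weights. For harmonic networks and $M=o(\log m)$, two weight sets asymptotically do the work of $M$ networks of the same width.

\subsection{Increasing the Number of Weight Sets}
Larger $N$ is proposed as future work in \cite{Source}. Under the rule \eqref{eq:mix} and above the threshold, the parameter count is proportional to $N/(N-1)$. Passing from two weight sets to three saves a quarter of the parameters, and no fixed $N$ saves half.

\subsection{Comparison with Shannon's Bound}
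Each neuron in Theorem~\ref{th:train} is specified by a curve and a mark, giving $O(m^N)$ possibilities. Let $n$ be the width bound of that theorem, which is at least a constant times $m$. An unordered list of at most $n$ neurons takes $n((N-1)\log m+O(1))$ nats. For Gaussian images and $M\gg\log m$, the trained weights can thus be stored at a rate arbitrarily close to $R(D)$.

The saving in Table~\ref{tab:cost} concerns the number of parameters, which is what the bit rate in \cite{Source} counts at a given word length. It requires words of order $\log m$ bits. It is not a logarithmic saving over entropy-coded separate images, since ordinary transform coding already uses $O(1)$ bits per pixel.

\subsection{The Role of Depth}
A law for unrestricted real weights cannot extend to deeper sine networks. For generic $(\omega,\phi)$, the $m$ numbers $\sin(\langle\omega,x\rangle+\phi)$ are rationally independent. By Kronecker's theorem, $c\sin(b\sin(\langle\omega,x\rangle+\phi))$ then approximates any image on the grid arbitrarily well; see \cite{Yarotsky} for this type of argument. A version for deeper networks must therefore constrain the weights.

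\section{Conclusion and Future Work}
\label{sec:conclusion}

For sine networks with one hidden layer and $M=m^{o(1)}$ independent stationary Gaussian images, the gain from linear combinations of weights grows with $M$ until $M$ reaches order $\log m$, and then saturates. Beyond that point the optimal width is given by Shannon's rate-distortion function and is attained in polynomial time.

Several questions remain open. For $M\asymp\log m$ we determine the width only up to a constant factor. We do not know whether sharing without loss extends from harmonic networks to arbitrary frequencies. Our results are asymptotic, and we have not tested the method at practical resolutions. It would also be valuable to learn whether gradient descent finds the logarithmic gain, and what replaces it for deep networks with bounded weights.

\end{document}
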